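# Online inverse reinforcement learning from outputs at rate 1/T with measured random input disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers online inverse reinforcement learning for a nonlinear demonstrator whose dynamics, policy, order and state are all unknown. The observer has exact measurements of the demonstrator's output, its control, and a disturbance that adds to the control. The closed loop is assumed to be smooth, input-to-state stable with polynomial bounds, and stable and controllable to first order. The disturbance is a periodic signal plus a Gaussian process with an unknown, positive definite, rational spectrum. It is shown that a reward that is convex in the control makes the demonstrator optimal if and only if a disturbance-corrected integral of that reward has bounded variance. For linearly parameterized rewards, a fixed-memory estimator recovers the whole solution space from one trajectory of length $T$, with error $O(1/T)$ in every moment. It needs no value function approximation and no rank condition on the data. No estimator attains a better exponent for demonstrators of all orders. The method is also almost surely consistent over compact nonparametric classes that contain a solution.

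## I. Introduction

A reward function is usually a much smaller object than the agent that optimizes it. A pilot's objective may involve a few weights, while the pilot and the aircraft together have many states, most of them unmeasured. Inverse reinforcement learning (IRL) [1], [2] seeks the weights. This paper asks whether they can be found without first learning everything else.

Self, Abudia and Kamalapurkar [3] study a demonstrator that a disturbance pushes off its optimal trajectories. A co-located observer senses the disturbance, identifies the demonstrator's dynamics, and fits a reward and a value function to that model. The method requires the full state, features for the dynamics and the value function, and uniformly full rank history stacks. It guarantees an ultimately bounded error. Output feedback, and disturbances that enter through a control effectiveness matrix, are left open.

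Output-feedback IRL has since been developed for linear systems, with a model [4], [5] and without one [6]. For nonlinear systems, the model-free method of [7] uses the state, a basis for the value function, and an informativity condition. The consistent estimator of [8] uses noisy state measurements and a known transition kernel. Statistical guarantees for Markov decision processes with observed states are given in [9], [10]. None of these results recovers the reward of an unknown nonlinear system whose state is hidden.

This paper solves that problem when the disturbance enters with the control, is measured exactly, and has a nondegenerate Gaussian component. Under the stability and controllability assumptions of Section III, three results are proved.

1. Optimality can be read from the fluctuations of one measured scalar signal. For a candidate reward that is convex in the control, the variance of this signal stays bounded if the demonstrator is optimal and grows linearly otherwise (Theorem 1).
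2. An online estimator recovers the space of all solutions at rate $1/T$, whatever the order of the demonstrator (Theorem 2). The excitation it needs is proved rather than assumed. A version without reward features is consistent over compact classes (Theorem 3).
3. For every $\eta>0$, the rate $T^{-1-\eta}$ is unattainable for demonstrators of order $O(1/\eta)$ (Theorem 4).

Examples show that the reward can be unidentifiable if either the matching condition or the random component is dropped. The results therefore do not cover the general additive, purely deterministic disturbances of [3].

Several ingredients are classical. The identity (9) below goes back to the return difference conditions of [2], [11], and it is used with a parameterized value function in [7]. Supply rates are learned from input-output trajectories in [12]. Zero variance of a corrected path cost characterizes optimality in path integral control, where it is used to solve the forward problem [13], [14]. Martingale approximation and the rigidity of coboundaries come from [15], [16]. The $1/T$ rate and the principal component estimator are familiar from cointegration [17], [18]. The contribution here is to prove that the solutions of nonlinear IRL with a hidden state are exactly the cointegrating vectors of a measurable signal, and to obtain matching upper and lower exponents.

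Sections II and III give the notation and the problem. Section IV analyzes the disturbed closed loop. Section V develops the IRL method, and Section VI proves the lower bound. Section VII gives examples, and Section VIII concludes.

## II. Notation

Gradients of scalar functions are row vectors, $[a;b]$ stacks two columns, and $\|\cdot\|$ is the Euclidean or operator norm. The positive constants $c$ and $C$ may change from line to line.

For a random quantity $X$, the notation $X=\mathcal O(a)$ means that $(\mathbb E\|X\|^l)^{1/l}\le C_l\,a$ for every $l\ge1$, where $C_l$ does not depend on any time index or window length. By Burkholder's inequality [19], a sum of $J$ martingale differences that are uniformly $\mathcal O(a)$ is $\mathcal O(a\sqrt J)$.

## III. Problem Formulation

The demonstrator obeys

$$\dot x=f(x)+g(x)(u+d),\qquad u=k(x),\qquad y=h(x),\tag{1}$$

where $x\in\mathbb R^n$ and $u,d\in\mathbb R^m$. Let $F:=f+gk$. The observer knows none of $n,f,g,h,k$ and does not measure $x$.

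As in [3], a co-located observer can obtain the disturbance from its own motion. If $\dot x_o=f_o(x_o)+g_o(x_o)(u_o+d)$, with a known model and $g_o$ of full column rank, then $d=g_o^+(\dot x_o-f_o)-u_o$.

**Assumption 1.** The signals $y$, $u$ and $d$ are measured without error.

**Assumption 2.** The functions $f,g,h,k$ are $C^1$. The origin is globally asymptotically stable for $\dot x=F(x)$, the matrix $\nabla F(0)$ is Hurwitz, and $(\nabla F(0),g(0))$ is controllable. For some $q\ge1$ and some radially unbounded $C^1$ function $U\ge1$,

$$\nabla U\,(F+gd)\le-cU+C(1+\|d\|)^q,\qquad \|h\|+\|k\|\le CU^q.\tag{2}$$

**Assumption 3.** The disturbance is $d=d_0+d_1$. The signal $d_0$ is deterministic, smooth and periodic, and may be zero. The process $d_1$ is zero-mean, stationary and Gaussian, with an integrable rational spectral density $\Phi$ that is positive definite at every frequency. Both $d_0$ and $\Phi$ are unknown.

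Let $\mathcal R$ be the set of states that (1) can reach from the origin in finite time under bounded measurable $d$. This set is forward invariant, and it equals $\mathbb R^n$ for a controllable plant. The initial state is taken in $\mathcal R$. It is either deterministic or a function of the past of $d$ such that $U(x(0))$ has all moments.

Following [3], the function being minimized is called the reward. A reward $r(y,u)$ is *admissible* if it is $C^1$ and

$$\|r\|_*:=\sup_{y,u}\frac{|r(y,u)|+\|\nabla r(y,u)\|}{(1+\|y\|+\|u\|)^{q_0}}<\infty,$$

where the exponent $q_0$ is arbitrary but fixed. Let $\bar r:=r(h(0),k(0))$ be its value at rest, and define

$$V_r(x(0)):=\int_0^\infty\big(r(y,u)-\bar r\big)\,dt\qquad\text{along (1) with }d=0.$$

**Definition 1.** The demonstrator is *optimal for $r$* if, for every $x(0)\in\mathcal R$ and every locally bounded input $v$ that drives $\dot x=f(x)+g(x)v$ to the origin,

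$$\liminf_{t\to\infty}\int_0^t\big(r(h(x),v)-\bar r\big)\,ds\ \ge\ V_r(x(0)).$$

As in [3], optimality refers to the undisturbed system, so the observed trajectory is itself suboptimal. The objective is to find, from one record of $(y,u,d)$, all rewards in a given class for which the demonstrator is optimal. Assumptions 1–3 are in force throughout Sections IV and V.

## IV. Disturbance Model

### A. Exogenous System

The following representation is used only in the analysis. The unit of time is taken to be a period of $d_0$, which affects only constants.

**Lemma 1.** The disturbance has the law of the output of

$$\mathrm d\zeta=A_d\zeta\,\mathrm dt+B_d\,\mathrm d\omega,\qquad d=C_d\zeta,\tag{3}$$

where $A_d$ is Hurwitz and $\omega$ is a Brownian motion with a continuous, 1-periodic drift. When $\omega$ is treated as a control, the following hold.

(a) The linearization at the origin of the cascade (1), (3) is controllable.

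(b) Every smooth $d$ with compact support in $(0,\infty)$ is generated by a solution of (3) for which $\zeta$ has compact support in $(0,\infty)$.

*Proof.* The matrix $\Phi^{-1}$ is rational and has no real poles. Hence $\Phi(\varpi)-c^2(1+\varpi^2)^{-N}I\succeq0$ for some $c>0$ and $N\ge1$. By rational spectral factorization [20], this difference is the output spectrum of a stable, controllable linear system driven by Brownian motion.

Add to that output the signal $d''$ produced by the filter $c(\partial_t+1)^{-N}$, driven by an independent Brownian motion with drift $c^{-1}(\partial_t+1)^Nd_0$. The sum has the law of $d$. The state of the second filter consists of $d''$ and its first $N-1$ derivatives, and any smooth $d''$ can be generated. This proves (b).

For (a), first steer both filters to prescribed states at time 1. Then add to $d''$ a smooth function supported in $(0,1)$. This leaves $\zeta(1)$ unchanged and, by Assumption 2, moves the linearized $x(1)$ anywhere. ∎

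### B. Analysis

Let $Z:=[x;\zeta]$, and let $\mathcal F_t$ be generated by the noise up to time $t$. The samples $Z(0),Z(1),\dots$ form a time-homogeneous Markov chain with kernel $P$. Write $Z(1)=\mathcal T(Z(0),\omega)$. The map $\mathcal T$ is defined and $C^1$ for all continuous paths $\omega$ on $[0,1]$ with $\omega(0)=0$, and the law of $\omega$ has full support among these paths.

Harris' theorem [21] is used in the following form. Suppose that $\mathcal U\ge1$ satisfies $P\mathcal U\le\gamma\mathcal U+C$ with $\gamma<1$. Suppose also that on each sublevel set of $\mathcal U$, for every large $j$, the laws $P^j(z,\cdot)$ dominate a common nonzero measure. Then there are a unique invariant law $\pi$ and a $\varrho<1$ such that $|P^j\psi-\pi\psi|\le C\varrho^j\mathcal U$ whenever $|\psi|\le\mathcal U$.

**Lemma 2.** There is a function $\mathcal U(Z)=U(x)+K_0|\zeta|^q$, with $|\cdot|$ a norm, such that $\mathcal U(Z(t))=\mathcal O(1)$. The chain has an invariant law $\pi$ whose support contains the origin. For each $l\ge1$ there is a $\varrho_l<1$ such that

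$$|P^j\psi(z)-\pi\psi|\le C_l\,\varrho_l^{\,j}\,\mathcal U(z)^l\qquad\text{whenever }|\psi|\le\mathcal U^l.\tag{4}$$

*Proof.* Choose $|\cdot|$ so that $|\zeta(t)|\le e^{-ct}|\zeta(0)|+C\|\omega\|_\infty$ on $[0,1]$. By (2),

$$U(x(t))\le e^{-ct}U(x(0))+C\sup_{s\le t}(1+\|d(s)\|)^q.$$

For large $K_0$, these bounds give a $\gamma<1$ such that

$$\mathcal U(Z(1))\le\gamma\,\mathcal U(Z(0))+\Xi,\qquad \sup_{t\le1}\mathcal U(Z(t))\le C\,\mathcal U(Z(0))+\Xi,\tag{5}$$

where $\Xi=C(1+\|\omega\|_\infty)^q$ has all moments. This proves the moment bound and the drift condition for every power $\mathcal U^l$.

By Lemma 1(a), there is a finite-dimensional space $E$ of smooth paths on which $\partial_\omega\mathcal T(0,0)$ is an isomorphism. Split $\omega=\omega_E+\omega'$ by the Cameron–Martin orthogonal projection onto $E$. This projection is continuous in the supremum norm, by integration by parts. The two parts are independent, $\omega_E$ has a positive continuous density, and $\omega'$ lies in any ball about zero with positive probability.

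For all small $z$ and $\omega'$, the inverse function theorem shows that $e\mapsto\mathcal T(z,e+\omega')$ maps a fixed neighborhood of $0\in E$ diffeomorphically, with bounded Jacobian, onto a set containing a fixed ball $\mathcal B$ about the origin. Hence $P(z,\cdot)\ge c\,\mathrm{Leb}(\cdot\cap\mathcal B)$ for all $z$ in an open neighborhood $\mathcal B'$ of the origin.

With $\omega=0$, the system (1), (3) is a cascade of globally asymptotically stable systems with bounded solutions. It is therefore globally asymptotically stable [22]. So for each compact set and every large $j$, the unforced solution lies in $\mathcal B'$ at time $j$. By full support, $P^j(z,\mathcal B')$ is positive on that set. It is lower semicontinuous in $z$, and so is bounded below there.

Thus $P^{j+1}(z,\cdot)$ dominates a fixed multiple of $\mathrm{Leb}(\cdot\cap\mathcal B)$ on the compact set, and Harris' theorem gives (4). The law $\pi$ dominates such a multiple too, so its support contains the origin. ∎

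Call a function *tame* if it is continuous and bounded by $C\mathcal U^l$ for some $l$. For a signal $S$ and an integer $L\ge1$, let

$$\Delta_LS(t):=S(t+2L)-2S(t+L)+S(t).$$

**Lemma 3.** Let $\ell$ be a tame vector function and let $S(t)=\int_0^t\ell(Z)\,ds$. There are a vector $\mu$ and a tame function $\Psi$ such that

$$D_j:=S(j)-S(j-1)-\mu+\Psi(Z(j))-\Psi(Z(j-1))\tag{6}$$

are martingale differences with $D_j=\mathcal O(1)$, and

$$S(t)=\mu t+M_{\lfloor t\rfloor}+\mathcal O(1),\qquad M_J:=\sum_{j=1}^JD_j.\tag{7}$$

These bounds are proportional to $\sup\|\ell\|/\mathcal U^l$. Let $\Sigma:=\mathbb E[D_1D_1^T]$, computed with $Z(0)\sim\pi$. Then $\operatorname{Cov}S(t)=t\Sigma+O(\sqrt t)$, and for all integers $K,L\ge1$,

$$\frac1{4L^2K}\int_0^{2LK}\Delta_LS\,(\Delta_LS)^T\,dt=\Sigma+\mathcal O\big(K^{-1/2}+L^{-1/2}\big).\tag{8}$$

*Proof.* Set $\bar\ell(z):=\mathbb E[S(1)\mid Z(0)=z]$, $\mu:=\pi\bar\ell$, and $\Psi:=\sum_{j\ge0}(P^j\bar\ell-\mu)$. Each term is continuous, by (5) and dominated convergence. By (4), the series converges locally uniformly to a tame function. The relation $\Psi-P\Psi=\bar\ell-\mu$ makes (6) a martingale difference, and telescoping gives (7).

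The conditional covariance of $D_j$ is a tame function of $Z(j-1)$. Applying (4) to it gives

$$\sum_{j=i+1}^{i+J}\mathbb E[D_jD_j^T\mid\mathcal F_i]=J\Sigma+\mathcal O(1),$$

which yields the formula for $\operatorname{Cov}S(t)$.

Let $N_i:=M_{i+2L}-2M_{i+L}+M_i=\mathcal O(\sqrt L)$. By (7), the integrand in (8) equals $N_iN_i^T+\mathcal O(\sqrt L)$ on $[i,i+1)$. By the last display, $\mathbb E[N_iN_i^T\mid\mathcal F_i]=2L\Sigma+\mathcal O(1)$.

Within each residue class of $i$ modulo $2L$, the $K$ matrices $N_iN_i^T-\mathbb E[N_iN_i^T\mid\mathcal F_i]$ are martingale differences of size $\mathcal O(L)$. Their sum is $\mathcal O(L\sqrt K)$. Adding the $2L$ classes proves (8). ∎

## V. Inverse Reinforcement Learning

### A. Inverse Bellman Error

For an admissible reward, define the inverse Bellman error

$$\delta_r(x):=\nabla V_r(x)\,g(x)+\nabla_ur(h(x),k(x))$$

and the corrected integral

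$$S_r(t):=\int_0^t\big(r(y,u)+\nabla_ur(y,u)\,d\big)\,ds.$$

The observer can compute $S_r$. It cannot evaluate $V_r$ or $\delta_r$.

**Lemma 4.** The function $V_r$ is $C^1$ and tame. Along every solution of (1),

$$S_r(t)=\bar rt+V_r(x(0))-V_r(x(t))+\int_0^t\delta_r(x)\,d\;ds.\tag{9}$$

If the demonstrator is optimal for $r$, then $\delta_r=0$ on $\mathcal R$. The converse holds if $r$ is convex in $u$.

*Proof.* The undisturbed flow and its derivative with respect to $x(0)$ decay exponentially, uniformly on compact sets. Hence $V_r$ is $C^1$ and $\nabla V_rF=\bar r-r(h,k)$, which gives (9).

By (2), the undisturbed state reaches a fixed compact set within time $C\log U(x(0))$. Until then, $|r|$ is bounded by a constant times a power of $U(x(0))$. Thus $V_r$ is tame.

Now define, for $e\in\mathbb R^m$,

$$H(x,e):=r(h,k+e)-\bar r+\nabla V_r\,(F+ge).$$

Then $H(x,0)=0$ and $\nabla_eH(x,0)=\delta_r(x)$. If the demonstrator is optimal, comparison with the input that applies $k+e$ for a short time and $k$ afterwards gives $H(x,e)\ge0$ on $\mathcal R$. Hence $\delta_r=0$ there.

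Conversely, convexity and $\delta_r=0$ give $H\ge0$ on $\mathcal R$. A competing input $v$ keeps the state in $\mathcal R$, and its cost up to time $t$ is

$$V_r(x(0))-V_r(x(t))+\int_0^tH(x,v-k(x))\,ds.$$

Since $V_r(x(t))\to0$, the demonstrator is optimal. ∎

By (9), a correct reward gives a signal $S_r$ that stays near a straight line. The following theorem shows that an incorrect reward never does. Write $\Sigma(r)$ for the constant $\Sigma$ of Lemma 3 applied to $S_r$.

**Theorem 1.** Under Assumptions 1–3, let $r$ be admissible. If $\delta_r=0$ on $\mathcal R$, then $\operatorname{Var}S_r(t)$ is bounded and $\Sigma(r)=0$. Otherwise, $\operatorname{Var}S_r(t)/t\to\Sigma(r)>0$. In particular, if $r$ is convex in $u$, then the demonstrator is optimal for $r$ if and only if $\sup_t\operatorname{Var}S_r(t)<\infty$.

*Proof.* The first statement follows from (9) and $V_r(x(t))=\mathcal O(1)$. It remains to show that $\Sigma(r)=0$ forces $\delta_r=0$ on $\mathcal R$.

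Suppose that $\Sigma(r)=0$. The increment $D_1$ is a continuous function of $(Z(0),\omega)$ that vanishes almost surely when $Z(0)\sim\pi$. It therefore vanishes for every $Z(0)\in\operatorname{supp}\pi$ and every continuous $\omega$. By continuity and invariance, $\mathcal T$ maps such pairs into $\operatorname{supp}\pi$.

Since $0\in\operatorname{supp}\pi$, every controlled solution of (1), (3) that starts at the origin satisfies

$$S_r(J)=\mu J+\Psi(0)-\Psi(Z(J)),\qquad J=1,2,\dots$$

The choice $\omega=0$ gives $\mu=\bar r$. Next, generate any smooth, compactly supported $d$ as in Lemma 1(b). Then $Z(J)\to0$, and comparison with (9) gives

$$\int_0^\infty\delta_r(x)\,d\;dt=0.\tag{10}$$

The system is affine in $d$, so uniformly bounded inputs that converge in $L^1$ produce trajectories that converge uniformly on finite intervals. Hence (10) holds for all bounded measurable $d$ with compact support.

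Fix $\bar x\in\mathcal R$ and $e\in\mathbb R^m$. Apply (10) to an input that steers the origin to $\bar x$, then equals $e$ for a time $\tau$, and then vanishes. Differentiation at $\tau=0$ gives $\delta_r(\bar x)e=0$. ∎

### B. Inverse Reinforcement Learning Formulation

Let $\sigma(y,u)\in\mathbb R^p$ be a vector of known admissible features, and consider the rewards $r=W^T\sigma$. Since $\delta_r$ is linear in $r$, the set

$$\mathcal W:=\{W\in\mathbb R^p:\ \delta_{W^T\sigma}=0\text{ on }\mathcal R\}$$

is a subspace. By Lemma 4, a reward $W^T\sigma$ that is convex in $u$ solves the IRL problem exactly when $W\in\mathcal W$. Let $\Pi$ be the orthogonal projector onto $\mathcal W$.

The observer integrates

$$\dot S=\sigma(y,u)+\nabla_u\sigma(y,u)\,d,\qquad \dot\Gamma=[1;t;S]\,[1;t;S]^T,\tag{11}$$

from zero initial conditions. Let $G_T$ be the Schur complement of the leading $2\times2$ block of $\Gamma(T)$. Equivalently,

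$$G_T=\int_0^TS^\perp(S^\perp)^T\,dt,$$

where $\perp$ removes the least-squares affine fit in $t$ on $[0,T]$. The estimate is

$$\hat\Pi_T:=\text{the spectral projector of }G_T\text{ onto its eigenvalues below }T^{3/2}.\tag{12}$$

The method stores $O(p^2)$ numbers. A constant factor in the threshold does not affect the analysis.

### C. Analysis

**Theorem 2.** Under Assumptions 1–3, for any admissible features and every $l\ge1$, there is a constant $C_l$ such that

$$\big(\mathbb E\|\hat\Pi_T-\Pi\|^l\big)^{1/l}\le\frac{C_l}{T},\qquad T\ge1.$$

The constant depends on the demonstrator, its initial state, the disturbance and the features.

*Proof.* It suffices to take $T\ge16$. The proof shows that $G_T$ is of order $T$ on $\mathcal W$ and of order $T^2$ on $\mathcal W^\perp$.

*Step 1: Upper bound on $\mathcal W$.* For every admissible $r$ with $\delta_r=0$ on $\mathcal R$, it is claimed that

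$$\int_0^TS^\perp S_r^\perp\,dt=\mathcal O(T).\tag{13}$$

Apply Lemma 3 to $S$ and set $X(t):=S(t)-\mu t$. Apply it also to $\ell=V_r$, with mean $\mu'$ and increments $D_j'$. Set

$$v(t):=V_r(x(t))-\mu',\qquad A(t):=\int_0^tv\,ds=M'_{\lfloor t\rfloor}+\rho(t),$$

where $\rho(t)=\mathcal O(1)$. Both $X$ and $A$ are $\mathcal O(\sqrt T)$ on $[0,T]$. By (9), $S_r^\perp=-v^\perp$. If $e_1,e_2$ is an orthonormal basis of the affine functions in $L^2[0,T]$, then

$$-\int_0^TS^\perp S_r^\perp\,dt=\int_0^TXv\,dt-\sum_{i=1}^2\int_0^TXe_i\,dt\int_0^Tve_i\,dt.$$

Here $|e_i|\le CT^{-1/2}$ and $|\dot e_i|\le CT^{-3/2}$. Thus $\int Xe_i=\mathcal O(T)$ and $\int ve_i=A(T)e_i(T)-\int A\dot e_i=\mathcal O(1)$.

Since $v(t)$ and $X(t)-X(\lfloor t\rfloor)$ are $\mathcal O(1)$,

$$\int_0^TXv\,dt=\sum_{j<\lfloor T\rfloor}X(j)D'_{j+1}+\sum_{j<\lfloor T\rfloor}X(j)\big(\rho(j+1)-\rho(j)\big)+\mathcal O(T).$$

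The first sum has at most $T$ martingale differences of size $\mathcal O(\sqrt T)$, so it is $\mathcal O(T)$. Summation by parts turns the second sum into at most $T$ terms of size $\mathcal O(1)$ and a boundary term of size $\mathcal O(\sqrt T)$. This proves (13), and therefore $G_T\Pi=\mathcal O(T)$.

*Step 2: Lower bound on $\mathcal W^\perp$.* By Theorem 1, $\ker\Sigma=\mathcal W$. Hence $W^T\Sigma W\ge\underline\sigma>0$ for unit vectors $W\in\mathcal W^\perp$. Let $\lambda$ be the minimum of $W^TG_TW$ over these vectors, and let $\Lambda:=T^2/\lambda$. If $\mathcal W^\perp=\{0\}$, set $\Lambda=0$.

Take an integer $1\le K\le\sqrt T$, and let $L:=\lfloor T/(2K+2)\rfloor$. Then $L\ge T/(8K)\ge K/8$. The operator $\Delta_L:L^2[0,T]\to L^2[0,T-2L]$ annihilates affine functions and has norm at most 4. Therefore

$$16\,G_T\succeq\int_0^{T-2L}\Delta_LS\,(\Delta_LS)^T\,dt.\tag{14}$$

The error term in (8) is $\mathcal O(K^{-1/2})$. Whenever its norm is at most $\underline\sigma/2$, (14) and $2LK\le T-2L$ give

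$$\lambda\ge\frac{\underline\sigma L^2K}{8}\ge\frac{\underline\sigma T^2}{512K}.$$

Markov's inequality now yields $\mathbb P(\Lambda>CK)\le C_lK^{-l}$ for every $l$. Hence $\min(\Lambda,\sqrt T)=\mathcal O(1)$.

*Step 3: The spectral projector.* Consider the event on which $\|G_T\Pi\|<T^{3/2}$ and $\Lambda<\sqrt T$. By Steps 1 and 2, its complement has probability $O(T^{-l})$ for every $l$.

On this event, the Courant–Fischer theorem shows that exactly $\dim\mathcal W$ eigenvalues of $G_T$ are below $T^{3/2}$ and that all the others are at least $\lambda$. The two projectors then have equal rank, so

$$\|\hat\Pi_T-\Pi\|=\|(I-\hat\Pi_T)\Pi\|\le\frac{\|G_T\Pi\|\min(\Lambda,\sqrt T)}{T^2}.$$

The right side is $\mathcal O(1/T)$. Off the event, the error is at most 1. ∎

**Remark 1.** Projectors of different ranks are at distance 1, so the estimated dimension is wrong with probability $O(T^{-l})$ for every $l$. The method thus detects both nonuniqueness and the case $\mathcal W=\{0\}$. If $\mathcal W$ is spanned by a vector $W^*$ whose last entry is 1, then the last column of $\hat\Pi_T$, divided by its last entry, estimates $W^*$ with error $O(1/T)$ in probability.

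The next result allows an imperfect reward basis. Its bound involves no approximation error for the value function or the dynamics.

**Corollary 1.** Under Assumptions 1–3, suppose that the demonstrator is optimal for $r=W^{*T}\sigma+\epsilon$, where $\|W^*\|=1$ and $\epsilon$ is admissible with $\|\epsilon\|_*\le\bar\epsilon\le1$. Suppose that $W^T\Sigma W\ge\underline\sigma>0$ for unit vectors $W\perp W^*$. If $\hat W$ is a unit eigenvector for the smallest eigenvalue of $G_T$, then

$$\sin\angle(\hat W,W^*)=\mathcal O(T^{-1}+\bar\epsilon),$$

with constants that depend on $\underline\sigma$ but not on $\epsilon$.

*Proof.* By (13), (7) and the Cauchy–Schwarz inequality,

$$G_TW^*=\int_0^TS^\perp(S_r^\perp-S_\epsilon^\perp)\,dt=\mathcal O(T+\bar\epsilon T^2).$$

Step 2, applied to the orthogonal complement of $W^*$, shows that the second smallest eigenvalue satisfies $\lambda_2\ge T^2/\Lambda$ with $\min(\Lambda,\sqrt T)=\mathcal O(1)$. The claim follows from $\sin\angle(\hat W,W^*)\le\min(1,\|G_TW^*\|/\lambda_2)$. ∎

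### D. Rewards Without Features

For an admissible reward, let $G_T(r):=\int_0^T(S_r^\perp)^2\,dt$.

**Theorem 3.** Under Assumptions 1–3, let $\mathcal C$ be a $\|\cdot\|_*$-compact class of admissible rewards that are convex in $u$. Suppose that the set $\mathcal C^*\subset\mathcal C$ of rewards for which the demonstrator is optimal is nonempty. If $\hat r_T$ minimizes $G_T(r)$ over $\mathcal C$, then $\operatorname{dist}(\hat r_T,\mathcal C^*)\to0$ almost surely.

*Proof.* The time averages used below converge almost surely to constants. For $Z(0)\sim\pi$, this is the ergodic theorem. It extends to the given initial law because convergence is a shift-invariant event and, by (4), the law of $Z(j)$ tends to $\pi$ in total variation.

Fix $r^*\in\mathcal C^*$. By (9), $G_T(r^*)\le\int_0^TV_{r^*}(x)^2\,dt$. Hence $\limsup G_T(r^*)/T\le\beta$ for a constant $\beta$.

Let $r_0\in\mathcal C\setminus\mathcal C^*$, so that $\Sigma(r_0)>0$ by Theorem 1. Define

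$$H_T(r):=\frac1T\int_0^{T-2L}(\Delta_LS_r)^2\,dt.$$

By (14), $H_T(r)\le16\,G_T(r)/T$. Letting $K\to\infty$ in (8) shows that $\lim H_T(r_0)\ge2L\Sigma(r_0)-C\sqrt L$. Choose $L$ so that this limit exceeds $16(\beta+2)$.

The function $\sqrt{H_T}$ is a seminorm in $r$, and

$$H_T(r)\le4L^2\|r\|_*^2\cdot\frac1T\int_0^T(1+\|y\|+\|u\|)^{2q_0}(1+\|d\|)^2\,dt.$$

The last average converges to a constant. So $r_0$ has a deterministic neighborhood on which, almost surely, $G_T(r)/T>\beta+1$ holds uniformly for all large $T$.

For each $a>0$, finitely many such neighborhoods cover $\{r\in\mathcal C:\operatorname{dist}(r,\mathcal C^*)\ge a\}$. Eventually, none of them contains a minimizer. ∎

**Remark 2.** Suppose that the demonstrator is optimal for both $Q(y)+u^TRu$ and $Q'(y)+u^TRu$. Their difference $r$ satisfies $\nabla V_rg=0$, and hence $r-\bar r=-\nabla V_r(f+gv)$ on $\mathcal R$ for every $v$. So $Q-Q'$ is constant on the outputs of reachable controlled equilibria. For a single-input plant that can hold every output value at such an equilibrium, Theorem 3 with $R=1$ therefore recovers $Q$ itself, up to a constant.

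## VI. Optimality of the Rate

The measurements are noise-free, so a method that reconstructs the hidden state might be expected to converge much faster than (12). The following theorem shows that any gain in the exponent vanishes as the order grows.

**Theorem 4.** Let $d$ be any scalar disturbance that satisfies Assumption 3 with $d_0=0$. Let $\sigma=[y_1;y_2;u^2]$ and $\eta\in(0,1)$. There is a family of demonstrators of order $n\le16+36/\eta$, started in steady state, with the following properties.

(a) Each member satisfies Assumption 2 and is optimal for $\theta y_1+y_2+u^2$ for some $|\theta|\le1$. Its state cost $\theta y_1+y_2$ is positive definite in $x$, and $\mathcal W=\operatorname{span}\{[\theta;1;1]\}$.

(b) For every estimator $\hat\theta_T$ based on the record of $(y,u,d)$ on $[0,T]$, some member satisfies

$$\liminf_{T\to\infty}\ \mathbb P\big(|\hat\theta_T-\theta|\le T^{-1-\eta}\big)=0.$$

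By Remark 1, the rate $1/T$ is attained for every member of this family.

### A. Construction

The idea is to hide a change of $\theta$ inside a potential-based shaping term [23]. Let $\nu$ be the smallest even integer greater than $6+24/\eta$, and let $s:=\nu/2+3$. Consider the system of order $n=s+\nu+1$ given by

$$\dot x_0=u+d,\qquad u=-x_0,\qquad \dot x_i=x_{i-1}-x_i\quad(1\le i\le s+\nu).$$

The closed loop is linear, stable and controllable, and $x$ is taken to be its stationary response to $d$. Set

$$\xi:=[x_{s+1};\dots;x_{s+\nu}],\qquad Q_0(x):=\sum_{i\ge0}x_i^2-\sum_{i\ge1}x_ix_{i-1}.$$

The form $Q_0$ is positive definite, and $\dot\xi$ is a linear function of $x$. For $\theta\in\mathbb R$ and a $C^2$ function $\varphi$ on the torus $\mathbb T^\nu=\mathbb R^\nu/\mathbb Z^\nu$, define the outputs

$$y_1=x_s,\qquad y_2=Q_0(x)-\theta x_s-\big(\nabla\varphi(\xi)-\nabla\varphi(0)\big)\dot\xi.\tag{15}$$

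They are $C^1$ with quadratic growth, so Assumption 2 holds. For $r=\theta y_1+y_2+u^2$, differentiation verifies that

$$V_r=x_0^2+\tfrac12\sum_{i\ge1}x_i^2+\varphi(\xi)-\varphi(0)-\nabla\varphi(0)\xi.$$

Thus $\delta_r=2x_0+2u=0$, and the demonstrator is optimal for $r$.

Similarly, $V_{y_1}=\sum_{i\le s}x_i$ and $V_{u^2}=x_0^2/2$ give $\delta_{y_1}=1$ and $\delta_{u^2}=-x_0$. These two functions are linearly independent, so $\mathcal W=\operatorname{span}\{[\theta;1;1]\}$.

The last term of (15) is bounded by $C\|\varphi\|_{C^2}\|x\|^2$. Hence the state cost is positive definite when $\|\varphi\|_{C^2}\le c_0$, for a small $c_0>0$. The family consists of these $\varphi$ and all $|\theta|\le1$. This proves (a).

### B. Analysis

In high dimension, the path $\xi$ keeps away from its own past. The signal $Y(t):=\int_0^tx_s\,dt'$ can then be written as a smooth function of $\xi(t)$, with a controlled norm in the Sobolev space $H^s(\mathbb T^\nu)$.

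**Lemma 5.** Let $\varepsilon:=T^{-\eta/24}$. With probability tending to one, there is a $\chi\in C^s(\mathbb T^\nu)$ that vanishes near the origin and satisfies

$$\chi(\xi(t))=Y(t)\ \text{ on }[0,T],\qquad \|\chi\|_{H^s}\le CT\varepsilon^{-23}.$$

*Proof.* It is first shown that, with probability tending to one, the following hold on $[-1,T+1]$.

(i) The derivatives of $\xi$ and $Y$ of orders $1,\dots,s$ are bounded by $1/\varepsilon$, and $|Y|\le\sqrt T/\varepsilon$.

(ii) $\|\dot\xi\|\ge\varepsilon$ and $\operatorname{dist}(\xi,\mathbb Z^\nu)\ge\varepsilon$.

(iii) $\operatorname{dist}(\xi(t)-\xi(t'),\mathbb Z^\nu)\ge\varepsilon^5$ whenever $|t-t'|\ge\varepsilon^3$.

The derivatives in (i) are linear functions of the stationary Gaussian process $x$, and $Y(t)$ is centered Gaussian with variance at most $CT$. A union bound over unit intervals proves (i).

For each unit vector $e$, the process $e^T\xi$ is obtained from $d$ by a nonzero rational filter, so its spectral density is positive almost everywhere. Hence $\xi$, $\dot\xi$ and $(\xi(t)-\xi(0))/\min(1,t)$ have positive definite covariances. The last covariance is continuous in $t$ and has positive definite limits at $0$ and $\infty$. Therefore

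$$\operatorname{Cov}\big(\xi(t)-\xi(t')\big)\succeq c\,\min(1,|t-t'|)^2I.$$

A Gaussian vector with covariance at least $b^2I$, where $b\le1$, has density at most $Cb^{-\nu}$ modulo $\mathbb Z^\nu$.

Given (i), a failure of (ii) implies a failure, with $2\varepsilon$ in place of $\varepsilon$, on a grid of mesh $\varepsilon^2$. This has probability at most $CT\varepsilon^{\nu-2}$. A failure of (iii) implies a distance of at most $3\varepsilon^5$ for two points that are at least $\varepsilon^3/2$ apart on a grid of mesh $\varepsilon^6$. This has probability at most $CT^2\varepsilon^{2\nu-12}$. Both bounds tend to zero by the choice of $\nu$.

Now assume (i)–(iii), with $T$ large. Choose $a\in[\varepsilon^6/2,\varepsilon^6]$ with $1/a$ an integer. Let $(b_j)$ be a smooth partition of unity on $\mathbb T^\nu$, supported on closed cubes of side $2a$ with bounded overlap, whose derivatives of order $i$ are bounded by $Ca^{-i}$. Each cube has diameter less than $\varepsilon^5$. The curve $\xi([0,T])$ has length at most $T/\varepsilon$, so it meets at most $CT/(\varepsilon a)$ cubes. By (ii), none of them contains the origin.

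For each such cube, choose a visiting time $t_j$ and lift the cube to $\mathbb R^\nu$ so that it contains $\xi(t_j)$. By (iii), every visiting time $t$ satisfies $|t-t_j|<\varepsilon^3$. By (i), $\xi(t)$ then lies in the same lift. Set

$$e_j:=\dot\xi(t_j)/\|\dot\xi(t_j)\|,\qquad p_j(t):=e_j^T\big(\xi(t)-\xi(t_j)\big).$$

By (i) and (ii), $\dot p_j\ge\varepsilon/2$ for $|t-t_j|\le\varepsilon^2/2$. The inverse $p_j^{-1}$ is thus defined on $[-\varepsilon^3/4,\varepsilon^3/4]$, and

$$\chi_j(z):=Y\Big(p_j^{-1}\big(e_j^T(z-\xi(t_j))\big)\Big)$$

is defined on the whole cube. It satisfies $\chi_j(\xi(t))=Y(t)$ at every visiting time.

For $1\le i\le s$, the $i$th derivative of $Y\circ p_j^{-1}$ is a finite sum of terms. Each has at most $i$ derivatives of $Y$ or $p_j$ in its numerator and at most $2i-1$ factors $\dot p_j$ in its denominator. The derivative is therefore bounded by $C\varepsilon^{-3i}\le Ca^{-i}$.

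Let $\chi:=\sum_jb_j\chi_j$, summed over the visited cubes. Then $\chi(\xi(t))=Y(t)$ on $[0,T]$, and $\chi$ vanishes near the origin. Since $2s=\nu+6$,

$$\|\chi\|_{H^s}^2\le C\,\frac{T}{\varepsilon a}\cdot a^\nu\cdot\frac{T}{\varepsilon^2}\,a^{-2s}=CT^2\varepsilon^{-3}a^{-7}\le CT^2\varepsilon^{-45}.\qquad∎$$

*Proof of Theorem 4(b).* Draw $(\theta,\varphi)$ at random, independently of $d$. Let $\theta$ be standard normal. Let $\varphi$ have independent standard normal coefficients, independent of $\theta$, in the real trigonometric orthonormal basis of $H^s$.

Since $s-\nu/2=3$, the second derivatives of $\varphi$ are Gaussian fields that are Hölder continuous in mean square. By Kolmogorov's criterion, $\varphi\in C^2$ almost surely. A centered Gaussian measure on a separable Banach space charges every ball about zero, so the family in (a) has positive prior probability.

Fix a path of $(d,x)$ for which the function $\chi$ of Lemma 5 exists. On $[0,T]$, $\nabla\chi(\xi)\dot\xi=x_s$, and $\nabla\chi(0)=0$. By (15), the pairs $(\theta,\varphi)$ and $(0,\varphi+\theta\chi)$ generate the same record. Given the path, the record is therefore a function of $\varphi+\theta\chi$.

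The conditional law of $\theta$ given $\varphi+\theta\chi$ is Gaussian with variance $(1+\|\chi\|_{H^s}^2)^{-1}$. Hence

$$\mathbb P\big(|\hat\theta_T-\theta|\le T^{-1-\eta}\ \big|\ d,x\big)\le T^{-1-\eta}\big(1+\|\chi\|_{H^s}\big)\le CT^{-\eta/24}.$$

With Lemma 5, this shows that the prior average of the probability in (b) tends to zero. By Fatou's lemma, its lower limit is zero for almost every $(\theta,\varphi)$, and in particular for some member of the family. ∎

## VII. Examples

The following examples are analytic. No numerical experiments are reported.

*A nonlinear demonstrator.* Consider

$$\dot x_1=x_2,\qquad \dot x_2=-x_1-x_1^3+u+d,\qquad u=-x_2,\qquad y=x_2.$$

This demonstrator is optimal for $y^2+u^2$, with value function $V=x_1^2+x_1^4/2+x_2^2$. Assumption 2 holds with $U=1+V+x_1x_2+x_1^2/2$, because

$$\dot U=-x_1^2-x_1^4-x_2^2+(x_1+2x_2)d.$$

Take $\sigma=[y;y^2;y^4;u^2]$. The four inverse Bellman errors are $0$, $x_2$, $\delta_{y^4}$ and $-x_2$. The third is $O(\|x\|^3)$ near the origin. It is not identically zero, since (9) would then give $\int y^4\,dt=0$ on every excursion from rest. Therefore

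$$\mathcal W=\operatorname{span}\{[0;1;0;1],\ [1;0;0;0]\}.$$

By Theorem 2, the observer finds this plane at rate $1/T$ by integrating $[y;y^2;y^4;u^2+2ud]$. It recovers both the reward and the unavoidable shaping term $y=\dot x_1$, without measuring the position or knowing the spring.

*The matching condition cannot be dropped.* Let $e_1$ be the first coordinate vector of $\mathbb R^n$. For any $Q\succ0$, set $P_Q:=(Q+e_1e_1^T)/2$ and $b:=P_Q^{-1}e_1$, and consider

$$\dot x=(be_1^T-I)x+bu+d,\qquad d\in\mathbb R^n.$$

The policy $u=-x_1$ is optimal for $x^TQx+u^2$, with value function $x^TP_Qx$. The closed loop is $\dot x=-x+d$ for every $Q$. Even the full record of $(x,u,d)$ thus says nothing about $Q$. The case $n=1$ shows that the disturbance must be known in the units of the control.

*The random component cannot be dropped.* Drive the system of Section VI-A with $d=\sin t$, in steady state. Then $\xi$ traces an embedded ellipse in $\mathbb T^\nu$ that avoids the origin, and $Y$ is periodic. So $Y=\chi(\xi)$ for all time, for a smooth $\chi$ that vanishes near the origin. For small $|\theta|$, the demonstrators $(\theta,-\theta\chi)$ all belong to the family and generate the same record, although their solution spaces differ.

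## VIII. Conclusion

When a measured, nondegenerate Gaussian disturbance enters with the control, the rewards of a smooth, stable and controllable demonstrator can be learned from its output and control signals. No model, state estimate or value function is needed. The solution space is recovered online at rate $1/T$, and no better exponent holds for all orders.

The rate relies on exact measurements, and its constant depends on how quickly the closed loop mixes. The best rate under sensor noise remains open, as does the treatment of discontinuous optimal policies.
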